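\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\NRtilde}{\widetilde{\mathrm{NR}}}
\newcommand{\NRhat}{\widehat{\mathrm{NR}}}
\newcommand{\NCB}{\mathrm{NCB}}

\title{Trajectory-wise Nash Regret for Multi Armed Bandits:\\
A Short Proof via Square-Root Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Nash regret of a $k$-armed bandit along a single trajectory,
$\NRhat_T=\mu^\star-(\prod_{t=1}^T\mu_{I_t})^{1/T}$. \citet{ghosh} showed that the Round Robin
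Nash Confidence Bound algorithm (\texttt{RR-NCB}) keeps this quantity at
$O(\sqrt{kL/T}+kL\log(1/\mu_{\min})/T)$, in expectation for $L=\log T$ and with probability
$1-\delta$ for $L=\log(8kT/\delta)$. We give a short, self-contained proof of both theorems, for
the same algorithm and under the same assumptions. The proof measures the gap of arm $i$ by
$h_i=\sqrt{\mu^\star}-\sqrt{\mu_i}$. On the square-root scale, one confidence radius serves all
arms and all sample counts, and a look at the last pull of arm $i$ shows that it is played
$O(L/h_i^2)$ times. An elementary inequality, valid for all positive means, converts these counts
into the regret bound. There is no need to separate good arms from bad ones, to set aside small
values of $\mu^\star$, or to sum the regret of the two phases separately.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a stochastic multi-armed bandit, a learner chooses one of $k$ arms in each of $T$ rounds and
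sees a random reward from that arm. The arms have unknown means $\mu_1,\dots,\mu_k\in(0,1]$, the
largest of which is $\mu^\star$, and $I_t$ denotes the choice in round $t$. Classical regret
compares $\mu^\star$ with an arithmetic mean over rounds. If each round serves a different person,
this can hide very poor treatment of a few. For that reason \citet{barman} replaced the arithmetic
mean by the geometric mean, or Nash Social Welfare, and studied the \emph{ensemble} Nash regret
$\mu^\star-(\prod_t\E\mu_{I_t})^{1/T}$.

\citet{ghosh} takes the geometric mean along the realized trajectory and considers
\[
  \NRhat_T:=\mu^\star-\Bigl(\prod_{t=1}^T\mu_{I_t}\Bigr)^{1/T},
  \qquad \NRtilde_T:=\E\bigl[\NRhat_T\bigr].
\]
The main result of that paper is that, for means bounded below by $\mu_{\min}>0$, the two-phase
algorithm \texttt{RR-NCB} makes both quantities $\widetilde O(\sqrt{k/T})$, the first one with high
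probability.

The proof there follows the plan of \citet{barman}. It divides the arms at the level
$\mu^\star/64$ and gives each class its own concentration event, valid only after a burn-in. It
then bounds the length of Phase~1 from both sides, proves optimism, and shows that the low class is
absent from Phase~2. This last fact permits a linear bound on $\log(\mu^\star/\mu_{I_t})$ in
Phase~2, which is summed pull by pull and added to the cost of Phase~1. We show that most of this
structure is unnecessary once gaps are measured between square roots.

\subsection{Summary of Contributions}

Table~\ref{table:comp} compares our argument with the earlier ones.

\begin{table}[t]
\centering
\small
\begin{tabular}{llccc}
\toprule
& \textbf{Nash regret} & \textbf{Arms split} & \textbf{Small $\mu^\star$} & \textbf{Regret summed}\\
& \textbf{bounded} & \textbf{by mean} & \textbf{set aside} & \textbf{phase by phase}\\
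\midrule
\citet{barman} & ensemble & yes & yes & yes\\
\citet{sarkar} & ensemble & no & yes & yes\\
\citet{ghosh} & $\NRtilde_T$, $\NRhat_T$ & yes & yes & yes\\
This paper & $\NRtilde_T$, $\NRhat_T$ & no & no & no\\
\bottomrule
\end{tabular}
\caption{Structure of Nash regret analyses. The last two rows concern the same algorithm and the
same theorems.}
\label{table:comp}
\end{table}

\begin{itemize}
\item \emph{A short proof at full strength:} We prove the expected and the high probability
theorems of \citet{ghosh} for all $k$ and $T$, with the algorithm and its constants unchanged. The
proof consists of a tail bound, a bound on pull counts, and a deterministic conversion. All three
are proved here from first principles.

\item \emph{Slightly sharper conclusions:} The same argument replaces $k\log(1/\mu_{\min})$ by
$\sum_i\log(\mu^\star/\mu_i)$, and it gives an instance dependent bound of order $\log T/T$.
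\end{itemize}

\subsection{Technical Novelty}

Write $h_i=\sqrt{\mu^\star}-\sqrt{\mu_i}$ and $\ell_i=\log(\mu^\star/\mu_i)$.

\begin{itemize}
\item \emph{One inequality for all arms:} A pull of arm $i$ costs $\mu^\star\ell_i$, which is not
bounded by any fixed multiple of $\mu^\star-\mu_i$. The earlier proofs meet this difficulty by
showing that Phase~2 plays only arms with means comparable to $\mu^\star$. We use instead
\[
  \mu^\star\ell_i\;\le\;4\sqrt{\mu^\star}\,h_i+h_i^2\,\ell_i ,
\]
which holds however small $\mu_i$ is. Its two terms produce the two terms of the regret bound.

\item \emph{One count bound for both phases:} In view of this inequality, all we need from the
algorithm is that arm $i$ is pulled $O(L/h_i^2)$ times. The timing of the pulls is irrelevant. The
stopping rule enforces this bound in Phase~1, and the index enforces it in Phase~2.

\item \emph{One confidence radius:} The square root of an arm's total reward fluctuates by
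$O(\sqrt L)$, whatever the mean and the number of samples. This classical fact suits
\texttt{RR-NCB}, whose threshold and index both take a simple form in that variable. It removes the
burn-in and the second concentration event.
\end{itemize}

\section{Other Related Work}
\label{sec:related}

\emph{Nash Regret:} The index and the stopping threshold of \texttt{RR-NCB} come from the modified
NCB algorithm of \citet{barman}, as does the idea that this threshold makes the index optimistic.
That paper and \citet{sawarni} also point out that moving the expectation outside the geometric
mean rules out guarantees on unrestricted instances. \citet{krishna} and \citet{sarkar} bound the
ensemble regret of uniform exploration followed by ordinary UCB, and \citet{price} determine the
minimax rates for negative power means up to logarithmic factors. To our knowledge, the only
earlier proof of the theorems below is that of \citet{ghosh}. We keep its first step, the passage
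to log-regret through $1-e^{-x}\le x$.

\emph{Square-Root Concentration and Hellinger Indices:} Tail bounds for the square root of a
binomial variable are due to \citet{okamoto}, and the convexity argument that carries such bounds
to $[0,1]$-valued variables is that of \citet{hoeffding}. Lemma~\ref{lem:sqrt} is therefore not
new. \citet{liu} and \citet{yang} build indices from the Hellinger distance and obtain logarithmic
bounds on classical regret. \citet{foster} use a comparable divergence to obtain first-order bounds
for contextual bandits.

\emph{Pull Counts:} Bounding the number of pulls of each arm by a logarithm over its squared gap is
the standard analysis of UCB \citep{auer}. Deducing a gap-free bound from such counts is also
standard \citep{lattimore}. Our contribution is to show that, with the gap $h_i$, this familiar
route works for Nash regret.

\section{Problem Formulation}
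\label{sec:setup}

Let $k,T\ge1$. For each arm $i\in[k]$, let $Y_{i,1},\dots,Y_{i,T}$ be i.i.d.\ random variables in
$[0,1]$ with mean $\mu_i$. The $s$-th pull of arm $i$ returns $Y_{i,s}$. Fix an arm $i^\star$ with
mean $\mu^\star=\max_i\mu_i$. Logarithms are natural. We make the same assumption as \citet{ghosh}.

\begin{assumption}[Positivity floor]\label{ass:floor}
All the means are at least some $\mu_{\min}>0$, which the learner need not know.
\end{assumption}

Let $N_i$ be the number of pulls of arm $i$ in all $T$ rounds, and define
\[
  W_{i,n}:=\sum_{s=1}^nY_{i,s},\qquad
  h_i:=\sqrt{\mu^\star}-\sqrt{\mu_i}\in[0,1],\qquad
  \ell_i:=\log\frac{\mu^\star}{\mu_i}\in\Bigl[0,\log\frac1{\mu_{\min}}\Bigr],
\]
with $W_{i,0}=0$.

\section{Algorithm}
\label{sec:algo}

Algorithm~\ref{alg:ncb} restates \texttt{RR-NCB}. In it, $n_i$ is the current number of pulls of
arm $i$, and $\widehat\mu_i=W_{i,n_i}/n_i$ is the current empirical mean.

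\begin{algorithm}[ht]
\caption{\texttt{RR-NCB} \citep{ghosh}. Play ends as soon as $T$ pulls have been made.}
\label{alg:ncb}
\begin{algorithmic}[1]
\Require $k$, $T$ and a confidence parameter $L$. Set $c=3$ and $B=420c^2L$.
\While{$\max_i W_{i,n_i}\le B$} \Comment{Phase 1}
  \State Make one pass, pulling every arm once.
\EndWhile
\Loop \Comment{Phase 2}
  \State Pull any arm that maximizes $\NCB_i:=\widehat\mu_i+2c\sqrt{2\widehat\mu_iL/n_i}$.
\EndLoop
\end{algorithmic}
\end{algorithm}

Throughout the paper we put $a:=\sqrt{8L}$. The proof uses one fact about each phase.

\paragraph{Phase 1: The threshold.} Since $B=3780L=472.5\,a^2$, we have
\begin{equation}\label{eq:threshold}
  3a\;\le\;\sqrt B\;\le\;22a .
\end{equation}

\paragraph{Phase 2: The index.} Since $2c\sqrt{2L}=3a$, an arm $i$ with $n$ pulls so far satisfies
\begin{equation}\label{eq:index}
  n\cdot\NCB_i\;=\;W_{i,n}+3a\sqrt{W_{i,n}} .
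\end{equation}

\section{Main Results}
\label{sec:results}

The following are the two theorems of \citet{ghosh}, with explicit constants. Their proofs are in
the Appendix.

\begin{theorem}[Trajectory-wise Expected Regret]\label{thm:exp}
Under Assumption~\ref{ass:floor}, Algorithm~\ref{alg:ncb} with $L=\log T$ satisfies
\[
  \NRtilde_T\;\le\;262\sqrt{\frac{k\log T}{T}}
  +4240\,\frac{k\log T\,\log(1/\mu_{\min})}{T}
  +\frac{3k\log(1/\mu_{\min})}{T^2}.
\]
\end{theorem}

\begin{remark}[The third term]
Our proof needs the last term only when $T=1$, where the other two vanish.
\end{remark}

\begin{theorem}[High Probability Regret]\label{thm:hp}
Under Assumption~\ref{ass:floor}, for every $\delta\in(0,1)$, Algorithm~\ref{alg:ncb} with
$L=\log(8kT/\delta)$ satisfies, with probability at least $1-\delta$,
\[
  \NRhat_T\;\le\;522\sqrt{\frac{k\log(kT/\delta)}{T}}
  +16960\,\frac{k\log(kT/\delta)\log(1/\mu_{\min})}{T}.
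\]
\end{theorem}

\begin{remark}[A common bound]
Both theorems come from one statement: for every $L\ge1/8$, with probability at least
$1-2kTe^{-8L}$,
\begin{equation}\label{eq:common}
  \NRhat_T\;\le\;261\sqrt{\frac{\mu^\star kL}{T}}+\frac{4240L}{T}\sum_{i=1}^k\ell_i .
\end{equation}
The corresponding constants in the proof of \citet{ghosh} are $512c=1536$ and $484c^2=4356$.
\end{remark}

\begin{remark}[Instance dependent bound]\label{rem:instance}
On the same event, inserting Lemma~\ref{lem:count} directly into \eqref{eq:logregret} gives
\[
  \NRhat_T\;\le\;\frac{4240\,\mu^\star L}{T}\sum_{i:\,\mu_i<\mu^\star}\frac{\ell_i}{h_i^2}.
\]
With $L=\log T$, it follows that $\NRtilde_T=O(\log T/T)$ on each fixed instance.
\end{remark}

\section{Proof Sketch}
\label{sec:sketch}

\noindent\textit{Step 1: Concentration.} With high probability, every $\sqrt{W_{i,n}}$ is within
$a$ of $\sqrt{n\mu_i}$ (Lemma~\ref{lem:sqrt}).

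\medskip\noindent\textit{Step 2: Pull counts.} Suppose arm $i$ is pulled after $n$ earlier pulls.
In Phase~1 the best arm is still below the threshold, so $\sqrt{n\mu^\star}\le23a$. In Phase~2 the
index of arm $i$ is at least $\mu^\star$, so $\sqrt{n\mu^\star}\le\sqrt{n\mu_i}+3a$. Either way
$\sqrt n\,h_i\le23a$, and hence $N_ih_i^2=O(L)$ (Lemma~\ref{lem:count}).

\medskip\noindent\textit{Step 3: From counts to regret.} We have
$T\,\NRhat_T\le\sum_iN_i\,\mu^\star\ell_i\le4\sqrt{\mu^\star}\sum_iN_ih_i+\sum_iN_ih_i^2\ell_i$.
Step~2 bounds the last sum directly, and it bounds $\sum_iN_ih_i$ through Cauchy--Schwarz
(Lemma~\ref{lem:convert}).

\section{Conclusion and Open Problems}

The trajectory-wise guarantees of \texttt{RR-NCB} follow from a single property, that arm $i$ is
pulled $O(L/h_i^2)$ times. Lemma~\ref{lem:convert} makes no reference to the algorithm, so any
policy with this property has the same guarantees.

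\citet{ghosh} asks for optimal instance dependent Nash regret. Remark~\ref{rem:instance} supplies a
logarithmic upper bound, but we do not determine the best coefficient. We also leave open whether
the factor $\sqrt{\log T}$ in Theorem~\ref{thm:exp} can be removed by a different algorithm.

\begin{thebibliography}{99}

\bibitem[Auer et~al.(2002)]{auer}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning}, 47:235--256, 2002.

\bibitem[Barman et~al.(2023)]{barman}
S.~Barman, A.~Khan, A.~Maiti, and A.~Sawarni.
Fairness and welfare quantification for regret in multi-armed bandits.
In \emph{AAAI}, 2023. arXiv:2205.13930.

\bibitem[Foster and Krishnamurthy(2021)]{foster}
D.~J. Foster and A.~Krishnamurthy.
Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination.
In \emph{NeurIPS}, 2021.

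\bibitem[Ghosh(2026)]{ghosh}
A.~Ghosh.
Nash social welfare for multi armed bandits: Trajectory-wise expected and high probability regret.
arXiv:2610.07737, 2026.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Krishna et~al.(2024)]{krishna}
A.~Krishna, P.~G. John, A.~Barik, and V.~Y.~F. Tan.
$p$-mean regret for stochastic bandits.
arXiv:2412.10751, 2024.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Liu et~al.(2018)]{liu}
F.~Liu, S.~Wang, S.~Buccapatnam, and N.~Shroff.
UCBoost: A boosting approach to tame complexity and optimality for stochastic bandits.
In \emph{IJCAI}, 2018. arXiv:1804.05929.

\bibitem[Okamoto(1959)]{okamoto}
M.~Okamoto.
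Some inequalities relating to the partial sum of binomial probabilities.
\emph{Annals of the Institute of Statistical Mathematics}, 10:29--35, 1959.

\bibitem[Sarkar et~al.(2025)]{sarkar}
D.~Sarkar, N.~Pandey, and S.~Ray Chowdhury.
Revisiting social welfare in bandits: UCB is (nearly) all you need.
arXiv:2510.21312, 2025.

\bibitem[Sarkar et~al.(2026)]{price}
D.~Sarkar, S.~Dutta, and S.~Ray Chowdhury.
Price of fairness in bandits: A tight minimax characterization.
arXiv:2607.13402, 2026.

\bibitem[Sawarni et~al.(2023)]{sawarni}
A.~Sawarni, S.~Pal, and S.~Barman.
Nash regret guarantees for linear bandits.
In \emph{NeurIPS}, 2023. arXiv:2310.02023.

\bibitem[Yang et~al.(2024)]{yang}
R.~Yang, J.~Wang, and A.~Mullhaupt.
Hellinger-UCB: A novel algorithm for stochastic multi-armed bandit problem and cold start problem
in recommender system.
arXiv:2404.10207, 2024.

\end{thebibliography}

\appendix

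\section{Proofs}
\label{sec:proofs}

In this section $L\ge1/8$, so that $a=\sqrt{8L}\ge1$.

\subsection{The Good Event}

Let $E$ be the event that
\[
  \bigl|\sqrt{W_{i,n}}-\sqrt{n\mu_i}\bigr|\le a
  \qquad\text{for all } i\in[k] \text{ and } 0\le n\le T.
\]
The inequality is trivial for $n=0$. Lemma~\ref{lem:sqrt} and a union bound over the other $kT$
pairs give $\Pr[E^c]\le2kTe^{-8L}$.

\subsection{Pull Counts}

\begin{lemma}[Pull counts]\label{lem:count}
On $E$, every arm $i$ satisfies $N_ih_i^2\le530a^2=4240L$.
\end{lemma}

\begin{proof}
Assume $N_i\ge1$, and consider the moment just before the last pull of arm $i$, when it has
$n=N_i-1$ pulls. It suffices to show that $\sqrt n\,h_i\le23a$, because then
$N_ih_i^2\le529a^2+h_i^2\le530a^2$.

\emph{The pull is in Phase 1.} Its pass began with $n$ pulls of every arm and with
$W_{i^\star,n}\le B$. By $E$ and \eqref{eq:threshold},
\[
  \sqrt n\,h_i\le\sqrt{n\mu^\star}\le\sqrt B+a\le23a .
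\]

\emph{The pull is in Phase 2.} Phase~1 ended after some number $r\ge1$ of passes, with
$W_{j,r}>B\ge9a^2$ for some arm $j$. Arm $i^\star$ now has $s\ge r$ pulls. Put
$x=\sqrt{W_{i^\star,s}}$. By $E$,
\[
  x\ge\sqrt{s\mu^\star}-a\ge\sqrt{r\mu_j}-a\ge\sqrt{W_{j,r}}-2a\ge a .
\]
Hence $s\mu^\star\le(x+a)^2\le x^2+3ax=s\cdot\NCB_{i^\star}$, by $E$ and \eqref{eq:index}. Since
arm $i$ is selected, $\NCB_i\ge\NCB_{i^\star}\ge\mu^\star$. Now \eqref{eq:index} and $E$, applied
to arm $i$, give
\[
  n\mu^\star\le W_{i,n}+3a\sqrt{W_{i,n}}\le\bigl(\sqrt{W_{i,n}}+2a\bigr)^2
  \le\bigl(\sqrt{n\mu_i}+3a\bigr)^2 .
\]
Taking square roots yields $\sqrt n\,h_i\le3a$.
\end{proof}

\begin{remark}[Testing the threshold after every pull]
As in \citet{ghosh}, the threshold is tested between passes. If it is tested after every pull, let
$r$ be the number of completed passes. The arm $j$ that crossed the threshold has
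$W_{j,r}>B-1\ge9a^2$, and the proof is otherwise the same.
\end{remark}

\subsection{From Pull Counts to Nash Regret}

\begin{lemma}[Conversion]\label{lem:convert}
If a sequence of $T$ pulls has $N_ih_i^2\le D$ for every arm $i$, then
\[
  \NRhat_T\le4\sqrt{\frac{\mu^\star kD}{T}}+\frac DT\sum_i\ell_i .
\]
\end{lemma}

\begin{proof}
Since $1-e^{-u}\le u$,
\begin{equation}\label{eq:logregret}
  \NRhat_T=\mu^\star\Bigl(1-e^{-\frac1T\sum_iN_i\ell_i}\Bigr)
  \le\frac1T\sum_iN_i\,\mu^\star\ell_i .
\end{equation}
Expanding $h_i^2$ shows that $\mu^\star\le2\sqrt{\mu^\star\mu_i}+h_i^2$. Multiply this by
$\ell_i\ge0$, and in the first term use
$\ell_i=2\log(1+h_i/\sqrt{\mu_i})\le2h_i/\sqrt{\mu_i}$. This gives
\[
  \mu^\star\ell_i\le4\sqrt{\mu^\star}\,h_i+h_i^2\ell_i .
\]
Substitute into \eqref{eq:logregret}. The claim follows from
$\sum_iN_ih_i^2\ell_i\le D\sum_i\ell_i$ and the Cauchy--Schwarz bound
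$\sum_iN_ih_i\le(\sum_iN_i)^{1/2}(\sum_iN_ih_i^2)^{1/2}\le\sqrt{TkD}$.
\end{proof}

Take $D=4240L$. As $4\sqrt{4240}<261$, the two lemmas show that \eqref{eq:common} holds on $E$. In
particular,
\begin{equation}\label{eq:onE}
  \NRhat_T\le261\sqrt{\frac{kL}{T}}+4240\,\frac{kL\log(1/\mu_{\min})}{T}\qquad\text{on }E.
\end{equation}

\section{Proof of the Expectation Bound (Theorem~\ref{thm:exp})}

If $T=1$, the regret is at most $1-\mu_{\min}\le\log(1/\mu_{\min})$, which the third term covers.
Let $T\ge2$, so that $L=\log T\ge1/8$. Since $\NRhat_T\le1$ always, $\NRtilde_T$ is at most the
right side of \eqref{eq:onE} plus
\[
  \Pr[E^c]\le\sqrt{\Pr[E^c]}\le\sqrt{2k/T^7}\le\sqrt{k\log T/T}.
\]
This proves the theorem. \qed

\section{Proof of the High Probability Bound (Theorem~\ref{thm:hp})}

If $k=1$, the regret is zero. Otherwise $kT/\delta\ge2$, so $L=\log(8kT/\delta)$ satisfies
$1/8\le L\le4\log(kT/\delta)$. Thus \eqref{eq:onE} implies the stated bound on $E$, and
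$\Pr[E^c]\le2kTe^{-L}=\delta/4$. \qed

\section{Auxiliary Lemma}

The following is a form of the inequality of \citet{okamoto} for bounded variables.

\begin{lemma}[Square-root Chernoff bound]\label{lem:sqrt}
Let $W$ be a finite sum of independent $[0,1]$-valued random variables, with $m=\E W>0$. For every
$a>0$,
\[
  \Pr\bigl[\,|\sqrt W-\sqrt m|>a\,\bigr]\le2e^{-a^2}.
\]
\end{lemma}

\begin{proof}
For $z>0$ and $y\in[0,1]$, convexity gives $z^y\le1+y(z-1)$. By independence and $1+u\le e^u$, we
get $\E z^W\le e^{m(z-1)}$. Fix $w>0$ and take $z=\sqrt{w/m}$. Markov's inequality for $z^W$ bounds
$\Pr[W\ge w]$ when $w>m$, and $\Pr[W\le w]$ when $w<m$, by
\[
  z^{-w}e^{m(z-1)}\le e^{w(1/z-1)+m(z-1)}=e^{-(\sqrt w-\sqrt m)^2},
\]
where we used $1/z\le e^{1/z-1}$. Apply this with $\sqrt w=\sqrt m+a$ and, if $\sqrt m>a$, with
$\sqrt w=\sqrt m-a$. If $\sqrt m\le a$, the event $\sqrt W<\sqrt m-a$ is empty.
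\end{proof}

\end{document}
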